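# Memory Capacity of Three Bodies Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Three bodies recurrent neural networks (TBRNN) were proposed as models of systems, such as protein-enzyme networks, in which two units act jointly on a third. This work asks how many memories such dynamics can hold, where a memory is a linearly stable fixed point. For the mass-action protein interaction network (PIN) with $N\ge2$ proteins, any of which may serve as enzyme, substrate or product, the maximum at a given total mass is exactly $2^{N-2}$. We then turn to rank-$R$ TBRNNs in the mean-field limit with one centered Gaussian population. With ReLU units and a constant input, the maximum is $2^{R-1}$ for odd $R$ and $(1+O(R^{-1/2}))2^{R-1}$ for even $R$. The least rank that stores $K$ bits is then $K+1$, but it rises to $2K$ if the memories must lie in $K$ dimensions. For tanh units without input we determine the capacity within a factor $2+o(1)$. Finally, rank $K+5$ (ReLU with a constant input) or $K+6$ (tanh) solves the $K$-bit flip flop task on every input sequence. The constructions use finely tuned parameters of unrestricted size.

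## 1 Introduction

Cells and neural circuits can both remember a past signal by settling into one of several stable states. The number of such states is therefore a basic measure of what a network architecture can do. Altshuler [1] introduced the architecture

$$\tau\frac{dx}{dt}=-x+\phi^T(x)\otimes\mathcal W\otimes\phi(x)+I\cdot u(t), \tag{1}$$

whose connectivity is a third order tensor. It is motivated by the Michaelis-Menten reaction

$$P_i+P_j\rightleftharpoons P_i{:}P_j\rightarrow P_i+P_k, \tag{2}$$

in which an enzyme and a substrate together determine a product. That work defines networks of such reactions, derives mean-field equations for low-rank TBRNNs (lrTBRNN), and fits a rank-3 network to the 3-bit flip flop task. It leaves open how many bits a given rank, or a given number of proteins, can store.

For two-body networks, Beiran et al. [2] showed that one centered Gaussian population of tanh units without input has at most two stable fixed points, at any rank. For enzyme networks, a substrate with $n$ phosphorylation sites, which involves $n+3$ proteins, can have $\lfloor n/2\rfloor+1$ stable states [8, 17]. Three mutually converting species already form a switch [4], and minimal multistable networks are still being classified [16]. Independent switches give exponentially many states, at a cost of several species per bit.

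The fastest growth known to us for quadratic dynamics in $n$ variables is about $1.49^n$. It comes from strict local optima of quadratic forms on a simplex [3], read as stable states of Lotka-Volterra systems. Bézout's theorem gives the ceiling $2^n$. This ceiling is easy to reach if unstable states are counted too (see, e.g., [5]), but the obvious example $\dot y_i=1-y_i^2$ has only one stable state.

This work closes the exponential gap, and for PINs it finds the exact maximum. The lower bounds come from a ring of quadratic units with one slow unit, in which half of all fixed points are stable. The main steps are to realize this ring with nonnegative reaction rates and no spare protein, to realize it with one rank-one term per variable, and to make its bits separately writable.

Several ingredients are classical. Unequal time constants stabilize negative feedback loops [18]. Degree theory counts steady states of reaction networks [7]. Lemma B.1 is the quadratic case of the Petrovskii-Oleinik index inequality [13]. One frequency parameter can encode any finite table, an idea used for neural networks in, e.g., [19].

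## 2 Methods

Throughout, a fixed point is *stable* if all eigenvalues of its Jacobian have negative real part. It is *nondegenerate* if the Jacobian is invertible. We set $\tau=1$.

### 2.1 lrTBRNN model

We use the mean-field limit of [1, Appendix A.2] with one population. A neuron has centered, jointly Gaussian loadings $(l,m,n,I)$, and the covariance of $(l,I)$ is positive definite. Its activation is $x=l\cdot\kappa+I\cdot\kappa_I$, where $\kappa\in\mathbb R^R$, and

$$\dot\kappa_r=-\kappa_r+\mathbb E[m_r\phi(x)]\,\mathbb E[n_r\phi(x)],\qquad \dot\kappa_I=-\kappa_I+u .$$

Write $\xi=(\kappa,\kappa_I)$. Gaussian integration by parts gives

$$\dot\kappa_r=-\kappa_r+g(\Delta)^2\,a_r(\xi)\,b_r(\xi),\qquad r=1,\dots,R. \tag{3}$$

Here $\Delta=\Delta(\xi)$ is the standard deviation of $x$, and $g(\Delta)=\mathbb E\,\phi'(\Delta Z)$ for a standard normal $Z$. The linear forms $a_r=\operatorname{Cov}(m_r,x)$ and $b_r=\operatorname{Cov}(n_r,x)$ can be prescribed freely, by taking $m_r,n_r$ to be linear functions of $(l,I)$. We study two cases:

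1. **ReLU networks.** Here $g\equiv\frac12$. One additional input channel is held at $1$, and so is its coordinate of $\kappa_I$.
2. **Tanh networks.** There is no additional input and no bias.

Fixed points of a network always refer to zero task input.

### 2.2 Tasks

#### 2.2.1 K Bit Flip Flop

For a word $s\in\{\pm1\}^K$ and an input $u\in\{-1,0,1\}^K$, let $s\triangleleft u$ be $s$ with $s_i$ replaced by $u_i$ wherever $u_i\neq0$. Fix a time step $h>0$. The input equals $u^j$ during $[(j-1)h,jh)$, and the target is $s^j=s^{j-1}\triangleleft u^j$.

A network *solves the task with error $\delta$* if it has a linear readout $O$ and stable fixed points $\xi^s$, one per word, with the following property. For every $s^0$ and every infinite input sequence, the trajectory starting at $\xi^{s^0}$ satisfies

$$\|O\xi(jh)-s^j\|_\infty\le\delta\qquad\text{for all }j\ge0 .$$

#### 2.2.2 Protein Interaction Network

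A PIN has $N$ proteins and contains reaction (2) for every triple $i,j,k$. The binding, unbinding and catalytic rates $K^{(1)}_{ij},K^{(-1)}_{ij},K^{(2)}_{ijk}$ are nonnegative. Let $p_i$ and $c_{ij}$ be the concentrations of proteins and complexes, and put

$$D_{ij}=K^{(-1)}_{ij}+\sum_kK^{(2)}_{ijk},\qquad \bar p=p+\sum_{i,j}c_{ij}(e_i+e_j).$$

The mass-action equations are

$$\dot c_{ij}=K^{(1)}_{ij}p_ip_j-D_{ij}c_{ij},\qquad \dot{\bar p}=\sum_{i,j,k}K^{(2)}_{ijk}\,c_{ij}\,(e_k-e_j). \tag{4}$$

The product may coincide with the enzyme, and our construction uses this. In that case the equation printed in [1] counts only one of the two released molecules. We count both.

The total mass $M=\sum_i\bar p_i$ is conserved. The nonnegative states of mass $M$ form a forward invariant simplex $\Sigma_M$. Unless stated otherwise, stability refers to the dynamics in the hyperplane containing $\Sigma_M$.

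## 3 Results

### 3.1 Capacity of protein networks

**Theorem 1.** *Let $N\ge2$ and $M>0$. The maximum number of stable steady states in $\Sigma_M$, over all PINs with $N$ proteins, is exactly $2^{N-2}$. It is attained with all concentrations positive.*

Thus $K+2$ proteins are necessary and sufficient to store $K$ bits. The many complexes are not the source of this capacity. The proof first reaches $2^{N-2}$ with just $N$ species and direct reactions $P_i+P_j\to P_i+P_k$.

When some rates vanish there may be further conservation laws, and one may ask only for stability within a stoichiometric compatibility class. This weaker requirement gains at most one bit (Proposition A.5).

### 3.2 Capacity of lrTBRNNs

Define

$$U_R=\sum_{k\le R/2}\binom Rk=\begin{cases}2^{R-1},&R\text{ odd},\\[2pt] 2^{R-1}+\frac12\binom{R}{R/2},&R\text{ even}.\end{cases}$$

**Theorem 2.** *Consider the mean-field networks (3) of rank $R$.*

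1. *For ReLU networks, the maximum number of stable fixed points lies between $2^{R-1}$ and $U_R$.*
2. *For tanh networks with $R\ge2$, the maximum number of nonzero stable fixed points lies between $2^{R-2}$ and $U_R$.*

Since $U_R<2^R$, the least rank of a ReLU network with $2^K$ stable fixed points is $K+1$. Also $U_3=4$. Hence, if the finite rank-3 network of [1] keeps its eight words in stable fixed points, it is described by neither of these limits.

Flip flop memories are usually pictured as the corners of a cube in $K$ principal components. Enforcing this picture exactly almost doubles the rank.

**Theorem 3.** *For $K\ge1$, the least rank of a ReLU network (3) with $2^K$ stable fixed points in one $K$-dimensional affine subspace is exactly $2K$.*

### 3.3 K-bit Flip Flop

Solving the task takes more than storing the words, because an input must change the chosen bits and preserve the others. This costs only an additive constant in rank.

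**Theorem 4.** *Let $K\ge1$, $h>0$ and $0<\delta<1$. The $K$-bit flip flop task is solved with error $\delta$ by a ReLU network (3) of rank $K+5$, and by a tanh network (3) of rank $K+6$. In both cases rank at least $K+1$ is necessary.*

Theorem 1 is proved in Appendix A, Theorems 2 and 3 in Appendix B, and Theorem 4 in Appendix C.

## 4 Work plan

Three questions remain open.

1. **Exact constants.** Theorem 2 is not exact for even $R$ or for tanh. Theorem 4 leaves an additive gap of at most five.
2. **Precision.** Our examples use widely separated time scales and finely tuned parameters. They survive small perturbations, but we give no useful bound on how small. The capacity at bounded precision may be lower.
3. **Other connectivity statistics.** The upper bounds do not cover finite networks, nonzero means, or several tanh populations.

## A N proteins store exactly N − 2 bits

We use four standard facts, here and in the later appendices.

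**(F1) Persistence.** Let $x^*$ be a stable fixed point. Every field that is sufficiently $C^1$-close near $x^*$ has a nearby stable fixed point whose basin contains $x^*$. The new point therefore lies in every closed set that contains $x^*$ and is forward invariant for the new field.

**(F2) Fast variables** ([11], [12, Chapter 11]). Consider a smooth system $\dot x=F(x,y,\mu)$, $\mu\dot y=G(x,y,\mu)$. Suppose that for $x$ in an open set $\Omega$, the system $\dot y=G(x,y,0)$ has a globally attracting stable fixed point $Y(x)$. Let $x^*\in\Omega$ be a stable fixed point of the reduced system $\dot x=F(x,Y(x),0)$. Then for small $\mu>0$ the full system has a stable fixed point, which tends to $(x^*,Y(x^*))$ as $\mu\to0$. If the reduced trajectory from $x^0$ stays in $\Omega$ and converges to $x^*$, then for each $y^0$ the point $(x^0,y^0)$ is in its basin for all small $\mu$.

**(F3) Index** (see [7]). Let $F$ be a smooth field on a simplex. Suppose it has no boundary zeros, never points strictly outward, and has exactly $Z$ zeros, all nondegenerate. Then the signs of $\det(-DF)$ at the zeros sum to $1$. Stable zeros have sign $+1$, so there are at most $(Z+1)/2$ of them.

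**(F4) Quadrics** ([9, §12.3], [10, Chapter 5]). The degrees of the irreducible components of an intersection of $n$ quadrics in $\mathbb{CP}^n$ sum to at most $2^n$ (Bézout). Suppose that $F:\mathbb C^n\to\mathbb C^n$ has degree at most two and $2^n$ nondegenerate zeros, so that it has no others, even at infinity. Then every polynomial of degree at most two vanishing at these zeros is a linear combination of the $F_i$ (Noether). Moreover,

$$\sum_{F(x)=0}\frac{f(x)}{\det DF(x)}=0\qquad\text{whenever }\deg f<n\qquad\text{(Euler-Jacobi)}. \tag{5}$$

### A.1 The construction

**Lemma A.1.** *Let $n\ge1$, $0<\epsilon\le1/(n2^n)$ and $T(y)=4y(1-y)$. The ring*

$$\dot y_1=\epsilon\,(T(y_n)-y_1),\qquad \dot y_k=T(y_{k-1})-y_k\quad(2\le k\le n) \tag{6}$$

*has $2^{n-1}$ stable fixed points in $(0,1)^n$.*

*Proof.* Take $\theta=j\pi/(2^n+1)$ with $1\le j\le2^{n-1}$, and set $y_k=\sin^2(2^{k-1}\theta)$. Since $T(\sin^2\theta)=\sin^22\theta$ and $2^n\theta=j\pi-\theta$, this is a fixed point. The points are distinct because $0<\theta<\pi/2$. They lie in $(0,1)^n$ because $2^n+1$ is odd. At each of them,

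$$\prod_{k=1}^nT'(y_k)=\prod_{k=1}^n4\cos(2^k\theta)=2^n\,\frac{\sin(2^{n+1}\theta)}{\sin2\theta}=-2^n .$$

The eigenvalues therefore solve

$$(\lambda+\epsilon)(\lambda+1)^{n-1}=-2^n\epsilon .$$

Suppose $\operatorname{Re}\lambda\ge0$. Then $|\lambda|\le|\lambda+\epsilon|\le2^n\epsilon\le1/n$. The argument of the left side has absolute value at most $\pi/2+(n-1)/n<\pi$, a contradiction. □

**Definition 1.** *A homogeneous quadratic field $Q$ on $\mathbb R^N$ is admissible if $\sum_kQ_k=0$ and every monomial with a negative coefficient in $Q_k$ contains $p_k$.*

**Lemma A.2.** *For $N\ge2$, some admissible field has $2^{N-2}$ positive fixed points that are stable within the hyperplane $\sum_ip_i=1$.*

*Proof.* Let $n=N-1$ and index the proteins by $0,\dots,n$. Put $\nu=1/(6n)$. The numbers $\nu_3,\dots,\nu_n>0$ will be chosen below. Define the linear forms

$$S=\sum_{i=0}^np_i,\qquad V=\sum_{k=2}^np_k,\qquad y_1=p_1+\frac V2,\qquad y_2=\frac{p_2}{\nu},\qquad y_k=\frac{p_k-p_2}{\nu\nu_k}\ \ (k\ge3).$$

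For $n=1$ we have $V=0$ and only $y_1$ is present. The forms $S,y_1,\dots,y_n$ are coordinates on $\mathbb R^N$. Define $Q$ by

$$\dot S=0,\qquad \dot y_1=\epsilon q,\qquad \dot y_k=4y_{k-1}(S-y_{k-1})-Sy_k\quad(k\ge2),$$

where $q=4y_n(S-y_n)-Sy_1$. On $S=1$ this is exactly the ring (6).

*Admissibility.* Call a quadratic monomial *inner* if it contains some $p_k$ with $k\ge2$. For $k\ge2$ we have $\dot p_k=f_k-Sp_k$, where

$$f_2=4\nu y_1(S-y_1)=\nu\left(4p_0p_1+2(p_0+p_1)V+V^2\right),$$

$$f_k=f_2+4\nu\nu_k\,y_{k-1}(S-y_{k-1})\qquad(k\ge3).$$

Every inner monomial has coefficient $\nu$ or $2\nu$ in $f_2$. For $k\ge3$, the form $y_{k-1}(S-y_{k-1})$ has only inner monomials and does not depend on $\nu_k,\dots,\nu_n$. We can therefore choose $\nu_k\le4^{2-k}$, in increasing order of $k$, so small that the inner coefficients of $f_k$ lie in $[0,3\nu]$. The only other term of $f_k$ is $4\nu p_0p_1$. So the sign condition holds for $k\ge2$.

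The remaining components are

$$\dot p_0=\tfrac12\Big(SV-\sum_{k\ge2}f_k\Big)-\epsilon q,\qquad \dot p_1=\tfrac12\Big(SV-\sum_{k\ge2}f_k\Big)+\epsilon q .$$

Inner coefficients are at least $1$ in $SV$ and at most $3\nu n=\frac12$ in $\sum f_k$. Hence they are positive in $\dot p_0$ and $\dot p_1$ for small $\epsilon$. The monomial $p_0p_1$ may have either sign in both components. The coefficient of $p_0^2$ in $\dot p_1$ is $\epsilon q(e_0)=0$, and that of $p_1^2$ in $\dot p_0$ is $-\epsilon q(e_1)=\epsilon$. Thus $Q$ is admissible.

*Positivity.* At the fixed points of Lemma A.1 we have $0<y_k\le4^{k-2}y_2$ for $k\ge2$. Hence $0<p_k\le2\nu y_2$, and $V\le\frac43y_1(1-y_1)$. It follows that $p_1=y_1-V/2$ and $p_0=1-y_1-V/2$ are positive. □

**Lemma A.3.** *Suppose an admissible field has $m$ positive fixed points that are stable within $\sum_ip_i=1$. Then some PIN on the same proteins has $m$ positive stable steady states in $\Sigma_M$.*

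*Proof.* The coefficient vector of $p_ip_j$ in $Q$ sums to zero and can be negative only at positions $i$ and $j$. It is therefore a nonnegative combination of vectors $e_k-e_i$ and $e_k-e_j$. Hence

$$Q(p)=\sum_{i,j,k}\gamma_{ijk}\,p_ip_j\,(e_k-e_j),\qquad\gamma_{ijk}\ge0. \tag{7}$$

By homogeneity, $Q$ also has $m$ positive stable fixed points on $\sum_ip_i=M$. Choose

$$K^{(1)}_{ij}=1+\sum_k\gamma_{ijk},\qquad K^{(-1)}_{ij}=1/\mu,\qquad K^{(2)}_{ijk}=\gamma_{ijk}/\mu .$$

In the variables $\bar p$ and $z_{ij}=c_{ij}/\mu$, equation (4) reads

$$\dot{\bar p}=\sum_{i,j,k}\gamma_{ijk}z_{ij}(e_k-e_j),\qquad \mu\dot z_{ij}=K^{(1)}_{ij}(p_ip_j-z_{ij}),$$

with $p=\bar p-\mu\sum z_{ij}(e_i+e_j)$. At $\mu=0$ the fast system is linear and stable, and the reduced system is $\dot{\bar p}=Q(\bar p)$. Apply (F2) on the hyperplane of mass $M$. □

### A.2 The upper bound

**Lemma A.4.** *A PIN with $N\ge2$ proteins has at most $2^{N-2}$ stable steady states in $\Sigma_M$.*

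*Proof.* By (F1), any finite set of stable steady states persists, inside $\Sigma_M$, under a small change of the rates. So it suffices to prove the bound for almost all positive rates.

At a steady state, $c_{ij}=K^{(1)}_{ij}p_ip_j/D_{ij}$, so $p\ne0$. Also $Q(p)=0$, where $Q$ is given by (7) with $\gamma_{ijk}=K^{(2)}_{ijk}K^{(1)}_{ij}/D_{ij}>0$. If $p_k=0$, then $Q_k(p)>0$. Hence no steady state lies on the boundary of $\Sigma_M$.

At an interior state, the derivatives of the field with respect to the rates are positive multiples of the reaction vectors. These vectors span the hyperplane of zero mass. By parametric transversality, all steady states in $\Sigma_M$ are nondegenerate for almost all rates.

The array $\gamma$ is a rational function of the rates and takes all positive values. For each $j$, the vectors $e_k-e_j$ span the vectors of sum zero. So the tuples $(Q_1,\dots,Q_{N-1})$ that occur contain an open set of tuples of quadratic forms. By Bézout's theorem, for almost all rates $Q$ has at most $2^{N-1}$ projective zeros.

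Along a positive ray, the mass $\sum_i p_i+2\sum_{i,j} K^{(1)}_{ij}p_ip_j/D_{ij}$ is strictly increasing. Each projective zero thus gives at most one steady state in $\Sigma_M$. By (F3), at most $\lfloor(2^{N-1}+1)/2\rfloor=2^{N-2}$ of these are stable. □

*Proof of Theorem 1.* Lemmas A.2 and A.3 give the lower bound, and Lemma A.4 gives the upper bound. □

**Proposition A.5.** *Let $\mathcal V$ be the span of the reaction vectors with nonzero rate. Each affine space parallel to $\mathcal V$ contains at most $2^{N-1}$ nonnegative steady states that are stable within that space.*

*Proof.* Let $F$ be the field (4) in the variables $x=(p,c)$, and let $x^0\ge0$ lie in the affine space. As in [6], add inflow and outflow, replacing $F$ by $F+\epsilon(x^0-x)$. The affine space and the nonnegative orthant remain forward invariant. By (F1), any finite set of the given states persists in their intersection for small $\epsilon$. The new states are stable in the whole space, since the transverse eigenvalues equal $-\epsilon$.

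By (F1) and Sard's theorem, we may now move $x^0$ slightly so that it is positive and all zeros are nondegenerate. The field then points inward on the simplex of nonnegative states with mass at most twice that of $x^0$. Eliminating

$$c_{ij}=\frac{K^{(1)}_{ij}p_ip_j+\epsilon c^0_{ij}}{D_{ij}+\epsilon}$$

preserves nondegeneracy and leaves $N$ quadratic equations in $p$. So there are at most $2^N$ zeros, and (F3) gives the bound. □

## B Capacity of low rank three bodies networks

### B.1 Upper bounds

**Lemma B.1** (cf. [13]). *Let $F:\mathbb R^n\to\mathbb R^n$ have degree at most two. At most $U_n$ of its zeros have $\det DF>0$, and at most $U_n$ have $\det DF<0$.*

*Proof.* Such zeros persist under perturbation, so we may take $F$ generic. Then $F$ has $2^n$ nondegenerate complex zeros, on which the multilinear monomials are linearly independent. Indeed, this condition is constructible and holds in a complex neighborhood of the system $F_i=x_i^2-1$.

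The $2^n$-dimensional space of real multilinear polynomials is thus identified with the functions on the zeros that commute with complex conjugation. On this space consider the quadratic form

$$f\mapsto\sum_{F(x)=0}\frac{f(x)^2}{\det DF(x)} .$$

By (5), it vanishes on the polynomials of degree less than $n/2$. It is definite on the functions supported on the real zeros with a given sign of $\det DF$. These two subspaces meet only at $0$. So the second has dimension at most $2^n-\sum_{k<n/2}\binom nk=U_n$. □

**Lemma B.2.** *Let $\phi=\tanh$ and $\psi(\Delta)=\Delta g(\Delta)^2$. The set $\{\Delta>0:\psi'(\Delta)<0\}$ is a nonempty interval.*

*Proof.* We have

$$g(e^s)=\sqrt{2/\pi}\int_{\mathbb R}\operatorname{sech}^2(e^{s+v})\exp\left(v-e^{2v}/2\right)dv .$$

The integrand is log-concave in $(s,v)$. Marginals of log-concave functions are log-concave [15], so $\log\psi(e^s)$ is concave. The set is therefore an interval. It is nonempty because $\psi>0$ and $g(\Delta)\le\sqrt{2/\pi}/\Delta$, so that $\psi\to0$ at infinity. □

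**Lemma B.3.** *A tanh network of rank $R$ has at most $U_R$ nonzero stable fixed points.*

*Proof.* The field is $-\kappa+G(\kappa)Q(\kappa)$, where $G=g(\Delta)^2$ and $Q$ is homogeneous quadratic. Let $\kappa\ne0$ be a stable fixed point, and put $x=G(\kappa)\kappa$. Then $Q(x)=x$. The Jacobian at $\kappa$ is

$$J=J_0+\kappa\,(\nabla\log G)^T,\qquad J_0=DQ(x)-\mathrm{Id}.$$

Euler's identity gives $J_0\kappa=\kappa$ and $J\kappa=(\Delta\psi'/\psi)\kappa$. The two matrices induce the same map on $\mathbb R^R/\mathbb R\kappa$. Stability therefore implies that $\psi'(\Delta(\kappa))<0$ and that $\det J_0$ has sign $(-1)^{R-1}$.

By Lemma B.1, applied to $Q(x)-x$, there are at most $U_R$ such points $x$. Finally, $\Delta(x)=\psi(\Delta(\kappa))$, and $\psi$ is injective on the interval of Lemma B.2. So $x$ determines $\Delta(\kappa)$, and hence $\kappa$. □

### B.2 Realizing quadratic dynamics

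**Definition 2.** *Let $\mathcal S_n$ be the closure, in the space of quadratic fields on $\mathbb R^n$, of the fields*

$$F(y)=\sum_{r=1}^n\ell_r(y)^2\,v_r+Ay+v_0,$$

*where the $\ell_r$ are linear forms, $A$ is a matrix and $v_0,\dots,v_n\in\mathbb R^n$.*

**Lemma B.4.** *Let $F\in\mathcal S_n$, $B\in\mathbb R^{n\times K}$ and $\beta>0$, and let $\mathcal K\subset\mathbb R^n$ be compact. There are a ReLU network of rank $n$ and a tanh network of rank $n+1$, each with a linear map $\xi\mapsto y$, such that:*

1. *For each stable fixed point $y^*$ of $F$, the network has a stable fixed point with $|y-y^*|\le\beta$. In the tanh case it is nonzero.*
2. *Along trajectories that start at these fixed points and have $\|u(t)\|_\infty\le1$, we have $|\dot y-F(y)-Bu|\le\beta$ for as long as $y\in\mathcal K$.*

*Proof.* $F$ has finitely many stable fixed points, by (F4). By (F1) we may perturb $F$ so that it has the displayed form with $v_1,\dots,v_n$ a basis. In that basis,

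$$F_r(y)+y_r=\ell_r(y)^2+k_r(y)$$

with $k_r$ affine. For large $L$, consider the product of two affine forms

$$H_r=\Big(\ell_r+L-\frac{k_r}{2L}\Big)\Big(\ell_r-L+\frac{k_r}{2L}\Big)=\ell_r^2+k_r-L^2-\frac{k_r^2}{4L^2}.$$

Introduce a variable $\kappa_0$, use it to homogenize both factors, and substitute

$$y=\kappa+L^2\kappa_0\mathbf 1+B\kappa_I .$$

Here $\kappa=(\kappa_1,\dots,\kappa_n)$, and $\kappa_I$ contains only the task channels. When $\kappa_0\equiv1$, the equations $\dot\kappa_r=-\kappa_r+H_r$ give

$$\dot y_r=F_r(y)+(Bu)_r-\frac{k_r(y)^2}{4L^2}. \tag{8}$$

*ReLU.* Let $\kappa_0$ be the constant input channel, and take $a_rb_r=4H_r$. For large $L$, both claims follow from (8) and (F1).

*Tanh.* Fix $L$ so that both claims hold for (8) with $\beta/2$. By Lemma B.2, choose $\rho$ with $\psi'(\rho)<0$. Let $\kappa_0$ be an additional latent variable whose loading $l_0$ has variance $\rho^2$. Give all other coordinates of $(l,I)$ variance $\sigma^2$, and take all coordinates independent. With $\Gamma=g(\Delta)^2/g(\rho)^2$, the system

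$$\dot\kappa_0=-\kappa_0+\Gamma\kappa_0^2,\qquad\dot\kappa_r=-\kappa_r+\Gamma H_r$$

has the form (3). At $\sigma=0$, the first equation becomes

$$\dot\kappa_0=\kappa_0\left(\frac{\psi(\rho\kappa_0)}{\psi(\rho)}-1\right)\qquad(\kappa_0>0).$$

It has the stable fixed point $\kappa_0=1$, where the other equations reduce to (8). The Jacobian is block triangular, so claim 1 follows from (F1) for small $\sigma>0$.

The deviation of $\dot y$ from (8) is a continuous function of $(\kappa_0,y,\kappa_I,\sigma)$ that vanishes at $\kappa_0=1$, $\sigma=0$. Choose a short interval around $1$ such that the deviation is at most $\beta/2$ when $\kappa_0$ is in the interval, $y\in\mathcal K$, $\|\kappa_I\|_\infty\le1$ and $\sigma$ is small. At $\sigma=0$, $\dot\kappa_0$ points strictly inward at both endpoints. By compactness it still does for small $\sigma$. So $\kappa_0$ stays in the interval while $y\in\mathcal K$, which proves claim 2. □

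*Proof of Theorem 2.* The field of a ReLU network has degree at most two, and its Jacobian determinant has sign $(-1)^R$ at every stable fixed point. So Lemmas B.1 and B.3 give the upper bounds. The ring (6) belongs to $\mathcal S_n$. Lemmas A.1 and B.4 give the lower bounds, with $n=R$ and $n=R-1$ respectively. □

### B.3 Memories in K dimensions need rank 2K

For the corners of a cube, the following argument reduces to the fact that a polynomial with the sign pattern of parity has degree at least $K$ [14].

*Proof of Theorem 3.* Take $K$ uncoupled rank-2 ReLU networks with two stable fixed points each. Together they have rank $2K$ and $2^K$ stable fixed points in a $K$-dimensional affine subspace.

Conversely, let $F$ be the quadratic field of a rank-$R$ ReLU network with $2^K$ such points. Choose affine coordinates $(x,x')$ in which the subspace is $x'=0$. The matrix $D_xF$ has rank $K$ at each of the points. Take a generic invertible matrix $A$, and let $G(x)$ consist of the first $K$ components of $AF(x,0)$. Then all $2^K$ points are nondegenerate zeros of $G$.

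By (F4), the other components of $AF(x,0)$ are linear combinations of those of $G$. After row operations on $A$, they vanish identically. So $A\,DF(x,0)$ is block triangular, and

$$\det A\cdot\det DF(x,0)=\det DG(x)\cdot f(x).$$

Here $f$ is the determinant of an $(R-K)\times(R-K)$ matrix with affine entries, so $\deg f\le R-K$.

By stability, the left side has the same nonzero sign at all $2^K$ points. Hence so does $f/\det DG$, and its sum over the points is nonzero. By (5), $\deg f\ge K$. Therefore $R\ge2K$. □

## C The flip flop task at rank K + O(1)

The word is stored in one slow variable, from which a chain of fast variables reads the bits. A change of input rotates an auxiliary complex variable through an angle that depends on the word and the input. As this variable relaxes, it carries the slow variable to the new word.

### C.1 Storing the words

Let $\Lambda=8/\delta$ and $\chi(y)=\Lambda(y^2-1)$, and let $f$ be the $(K+1)$-fold iterate of $\chi$. Extend each word $s$ by the parity bit $s_{K+1}=-s_1\cdots s_K$. Define backwards

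$$y_{K+2}=0,\qquad y_k=s_k\sqrt{1+y_{k+1}/\Lambda}\qquad(k=K+1,\dots,1).$$

By induction, $|y_k|\le2$ and $|y_k-s_k|\le\delta/4$. Write $z_s=y_1$. Since $y_{k+1}=\chi(y_k)$, the numbers $z_s$ are distinct, and

$$f(z_s)=0,\qquad f'(z_s)=\prod_{k=1}^{K+1}2\Lambda y_k<0 .$$

Fix $0<r<\frac12$ such that $f'<0$ on every interval $J_s=[z_s-r,z_s+r]$. Call a pair $(s,u)$ *compatible* if $s\triangleleft u=s$.

**Lemma C.1.** *There are $\alpha\in\mathbb R^K$ with $\|\alpha\|_1\le1$, $c>6$ and $\omega\in\mathbb R$ such that, for every compatible $(s,u)$ and every input $u'$, the angle*

$$\Theta=\omega\log\frac{z_s+\alpha\cdot u'+c}{z_s+\alpha\cdot u+c}$$

*satisfies $|z_s+4\sin\Theta-z_{s\triangleleft u'}|<r/2$.*

*Proof.* For generic $\alpha$, the numbers $z_s+\alpha\cdot u$ are distinct over all pairs $(s,u)$. Put $E(s,u)=\log(z_s+\alpha\cdot u+c)$. A nontrivial integer relation among these logarithms says that a nonconstant rational function of $c$ equals $1$. So they are linearly independent over $\mathbb Q$ for all but countably many $c>6$. Fix such a $c$.

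By Kronecker's theorem, the vectors $(\omega E(s,u))_{s,u}$, for $\omega\in\mathbb R$, are dense modulo $2\pi$. Choose $\omega$ so that each $\omega E(s,u)$ is sufficiently close, modulo $2\pi$, to

$$\arcsin\frac{z_{s\triangleleft u}-z_s}{4}.$$

This target is $0$ for compatible pairs. Since $\Theta=\omega E(s,u')-\omega E(s,u)$, the claim follows. □

### C.2 Writing the words

**Lemma C.2.** *For $z,v\in\mathbb R$ and $\zeta\in\mathbb C$, consider*

$$\dot v=\alpha\cdot u-v,\qquad \dot\zeta=i\omega w\zeta+\eta(1-\zeta),\qquad \dot z=4\eta\operatorname{Im}\zeta+\eta^2f(z), \tag{9}$$

*where $w=(\alpha\cdot u-v)/(z+v+c)$. For small $\eta>0$, the following holds for every compatible $(s,u)$. The point $(z,v,\zeta)=(z_s,\alpha\cdot u,1)$ is a stable fixed point under input $u$. Under any constant input $u'$, the trajectory from this point keeps $|z|<3$ and $|v|\le1$, and converges to $(z_{s\triangleleft u'},\alpha\cdot u',1)$.*

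*Proof.* In the order $v,\zeta,z$, the Jacobian at the point is block triangular. Its eigenvalues are $-1,-\eta,-\eta$ and $\eta^2f'(z_s)$, so the point is stable.

Now apply $u'$, and write $s'=s\triangleleft u'$. The variable $v$ moves monotonically to $\alpha\cdot u'$. The estimates below hold until $|z|$ first reaches $3$, and they show that it never does. Asymptotic notation refers to $\eta\to0$. The unit disc is forward invariant for $\zeta$. Moreover, $|w|\le2e^{-t}$ and $\dot z=O(\eta)$.

*Rotation.* Up to time $t_1=\log(1/\eta)$ we have $z=z_s+o(1)$. Since $w=\dot v/(z+v+c)$, it follows that

$$\omega\int_0^{t_1}w\,dt=\Theta+o(1).$$

The derivative of $\zeta\exp(-i\omega\int_0^tw)$ is $O(\eta)$. Hence $\zeta(t_1)=e^{i\Theta}+o(1)$.

*Transport.* Let $t_1\le t\le t_2=\eta^{-3/2}$. The integral of $|w|$ after time $t_1$ is $O(\eta)$, so

$$\operatorname{Im}\zeta(t)=e^{-\eta(t-t_1)}\sin\Theta+o(1).$$

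Also,

$$\frac{d}{dt}\left(z+4\operatorname{Im}\zeta\right)=4\omega w\operatorname{Re}\zeta+\eta^2f(z),$$

and the absolute value of the right side has integral $o(1)$ over $[t_1,t_2]$. Therefore, uniformly on this interval,

$$z(t)=z_s+4\sin\Theta\,\left(1-e^{-\eta(t-t_1)}\right)+o(1).$$

By Lemma C.1, $|z|<3$ throughout and $z(t_2)\in J_{s'}$.

*Convergence.* The function $\zeta-1$ starts at $0$ and has derivative $-\eta(\zeta-1)+O(e^{-t})$. So $|\zeta-1|=O(e^{-\eta t})$, and

$$\dot z=\eta^2\left(f(z)+O(\eta^{-1}e^{-\eta t})\right).$$

The error term is $o(1)$ uniformly for $t\ge t_2$, and it tends to zero as $t\to\infty$. On $J_{s'}$, the function $f$ is strictly decreasing and vanishes at the center. Hence $z$ stays in $J_{s'}$ and converges to $z_{s'}$. □

### C.3 The network

*Proof of Theorem 4.* Since $\delta<1$, the $2^K$ fixed points $\xi^s$ of a solution are distinct and nonzero. Theorem 2 gives $2^K\le U_R<2^R$, so $R\ge K+1$.

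For the upper bound, fix $\eta$ as in Lemma C.2. Write $y_1=z$, and make $w$ and the iterates of $\chi$ into fast variables:

$$\begin{aligned}
\dot y_1&=4\eta\operatorname{Im}\zeta+\eta^2\chi(y_{K+1}), &\qquad \mu\dot y_k&=\chi(y_{k-1})-y_k\quad(2\le k\le K+1),\\
\dot v&=\alpha\cdot u-v, & \mu\dot w&=\alpha\cdot u-v-(y_1+v+c)w,\\
\dot\zeta&=i\omega w\zeta+\eta(1-\zeta).
\end{aligned} \tag{10}$$

This is a system $\dot Y=F(Y)+Bu$ in $K+5$ real variables. Its quadratic terms are the $K+1$ squares $y_k^2$ and the three products $w\ell$, with $\ell\in\{y_1+v,\operatorname{Re}\zeta,\operatorname{Im}\zeta\}$. Since

$$w\ell=\lim_{\epsilon\to0}\frac{(w+\epsilon\ell)^2-w^2}{2\epsilon},$$

the three products are limits of combinations of four shared squares. Hence $F\in\mathcal S_{K+5}$.

For compatible $(s,u)$, let $Y(s,u)$ be the point with $y_1,\dots,y_{K+1}$ as in Section C.1, $v=\alpha\cdot u$, $w=0$ and $\zeta=1$. It is an isolated fixed point of (10) under input $u$, and the fixed points do not depend on $\mu$.

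On $\Omega=\{|y_1|<3,\ |v|<2\}$, the fast system is triangular and has a globally attracting stable fixed point. The reduced system is (9). By Lemma C.2 and (F2), we can fix $\mu$ so small that every $Y(s,u)$ is stable under input $u$ and, under each input $u'$, lies in the basin of $Y(s\triangleleft u',u')$.

Basins are open, and there are finitely many pairs. So there are closed balls $\mathcal B(s,u)$ around the points $Y(s,u)$, of a common radius $\varrho\le\delta/2$, that lie in these same basins. By compactness there is a time $t_*$ such that, for all compatible $(s,u)$ and all $u'$, the time-$t_*$ flow under $u'$ maps $\mathcal B(s,u)$ to within $\varrho/2$ of $Y(s\triangleleft u',u')$. Multiply $F$ and $B$ by $t_*/h$, so that this takes one time step. The new $F$ is still in $\mathcal S_{K+5}$.

Let $\mathcal K$ be a closed ball containing all these trajectory segments in its interior. By Grönwall's inequality, there is $0<\beta<\varrho$ with the following property. Suppose a curve starts in $\mathcal B(s,u)$ and satisfies $|\dot Y-F(Y)-Bu'|\le\beta$ while it is in $\mathcal K$. Then it stays in $\mathcal K$ for time $h$ and ends in $\mathcal B(s\triangleleft u',u')$.

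Apply Lemma B.4 with this $\mathcal K$ and $\beta$. We obtain a ReLU network of rank $K+5$ and a tanh network of rank $K+6$. Each has stable fixed points $\xi^s$ whose images lie in $\mathcal B(s,0)$. By induction on $j$, the image of $\xi(jh)$ lies in $\mathcal B(s^j,u^j)$ for every input sequence, where $u^0=0$. The coordinates $y_1,\dots,y_K$ are linear in $\xi$, and on this ball they differ from $s^j$ by at most $\delta/4+\varrho<\delta$. □
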